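# One Test Function Suffices for Incremental Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfrommer, Simchowitz and Jadbabaie characterized nominal incremental input-to-state stability (δISS) through the Hölder regularity of value functions. Their test ranges over all rewards in a state-separating class and over all discount schedules, including those that amplify the future. We show that one reward is enough. For each dimension and each exponent $\alpha\in(0,1)$ we construct an explicit bounded reward, independent of the system. A Lipschitz closed loop on a convex state space is exponentially δISS if and only if a single finite-horizon value function of this reward has Hölder constant below an explicit threshold. The same reward determines the rate of stability, and it also characterizes standard and stochastic δISS. The restriction on $\alpha$ is sharp: with ordinary discounting, no finite family of Lipschitz rewards can serve as a test.

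## I. Introduction

A contracting closed loop has regular value functions, because nearby trajectories collect similar rewards. Quantitative forms of this fact appear in [2]–[4], and [3], [4] give particular systems for which the bounds are attained. The converse is harder. A value function is a sum, and large terms in a sum may cancel.

The strongest converse we know of is Theorem 1 of Pfrommer, Simchowitz and Jadbabaie [1], who proposed treating rewards as test functions for δISS [5]. They exclude cancellation by running many tests. The reward ranges over a class that separates every pair of states. The discount schedule ranges over all summable ones, so that almost all of the weight can be placed on any chosen time. Their second theorem fixes the schedule but lets the reward vary with time. In reinforcement learning (RL), however, one normally has a single reward, accumulated with a constant discount or over a finite horizon. This suggests the following question.

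> *Can one ordinary value function, of one reward chosen before the system is known, certify incremental stability?*

We prove that it can (Theorem 1), and that the same reward recovers the rate of stability (Theorem 2). The result extends to standard δISS and to stochastic dynamics and policies (Theorem 3). The first extension is sketched in [1], and the second is left open there. At the Lipschitz endpoint we show that every finite class of rewards fails (Theorem 4), while the full class succeeds without time-varying rewards (Theorem 5).

Contraction metrics [6] and Koopman embeddings [7] also characterize incremental stability, but they must be found anew for each system. Our reward is a Weierstrass-type series [8] that is the same for all systems. Girardi and Howard [9] construct multivariate functions that are nowhere differentiable along every sufficiently smooth curve. We need more: the oscillations along *several* Lipschitz curves must never cancel. To prove this we use Riesz products, as in Sidon's theorem on lacunary series [10]. We then pass from summability to exponential decay by an argument of Datko [11].

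## II. Control Preliminaries

**Dynamics.** The state space $\mathcal X\subset\mathbb R^d$ is convex and has more than one point. Given dynamics $f:\mathcal X\times\mathbb R^{d_u}\to\mathcal X$ and a policy $\pi$, write
$$G(x,v)=f(x,\pi(x)+v),\qquad F(x)=G(x,0).$$
Let $\Lambda_t$ be the Lipschitz constant of the iterate $F^t$. These constants are submultiplicative. Hence, if $\Lambda_1<\infty$, the growth rate $\bar\Lambda=\lim_t\Lambda_t^{1/t}$ exists, and $\Lambda_t\to0$ if and only if $\bar\Lambda<1$.

**Incremental stability.** A *gain* is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$.

**Definition 1 (Nominal δISS [1]).** Let $\kappa(t)\to0$ and let $\gamma$ be a gain. The policy is *$(\kappa,\gamma)$-nominal-δISS* if all trajectories $x_{t+1}=F(x_t)$ and $x'_{t+1}=G(x'_t,v_t)$ satisfy
$$\|x'_t-x_t\|\le\kappa(t)\|x'_0-x_0\|+\gamma\Big(\max_{k<t}\|v_k\|\Big).$$

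Theorem 1 of [1] concerns this property with $\gamma(s)=cs^\rho$. Taking $t=1$ shows that it requires a **one-step bound**
$$\|G(x',v)-G(x,0)\|\le L\|x'-x\|+\gamma(\|v\|).\tag{1}$$
This bound holds with a linear gain whenever $f$ and $\pi$ are Lipschitz, however unstable the closed loop may be. The task of a test is to decide what happens over many steps.

## III. A Universal Test Function

**Value functions.** Rewards depend only on the state, and $[r]_\alpha=\sup_{x\ne y}|r(x)-r(y)|/\|x-y\|^\alpha$. A *schedule* is a summable sequence $w_t\ge0$ with $w_0=1$. It plays the role of the cumulative schedule $\bar\lambda_t$ of [1]. Set
$$V^r_w(x)=\sum_{t\ge0}w_t\,r(F^t(x)),$$
and let $Q^r_w(x,u)$ be the corresponding sum when the first action is $u$.

We call $w$ *ordinary* if it is nonincreasing. The two main examples are the constant discount $w_t=\lambda^t$ and the finite horizon $w_t=\mathbf 1\{t\le H\}$. We denote their value functions by $V^r_\lambda$ and $V^r_H$.

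**Sensitive classes.** In [1], a class $\mathcal R$ is *sensitive* if $\sup_{r\in\mathcal R}|r(x)-r(y)|$ is bounded above and below by positive multiples of $\|x-y\|^\alpha$. The test of [1] asks that
$$[V^r_w]_\alpha\le C_w,\qquad |Q^r_w(x,\pi(x)+v)-Q^r_w(x,\pi(x))|\le C_w\|v\|^{\alpha\rho}\tag{2}$$
for all $r\in\mathcal R$ and all schedules, where $C_w=c\sum_tw_t\kappa(t)^\alpha$.

**Example 1 (from [1]).** Let $F(x)=-x$ on $\mathbb R$ and $\mathcal R=\{\pm x\}$. This class is sensitive for $\alpha=1$, and $[V^r_w]_1\le1$ for every ordinary schedule. Yet trajectories never approach each other.

Separating states therefore does not prevent cancellation. We use instead a reward that oscillates at unrelated frequencies near different states.

**Definition 2 (The reward $r_\star$).** Let $\mathcal P$ be the set of pairs $p=(\omega,b)$, where $\omega$ lies in the closed unit ball of $\mathbb R^d$ and $b$ is an angle. Put $\varphi_p(x)=\sin(\langle\omega,x\rangle+b)$, and fix any dense sequence $(p_n)_{n\ge1}$ in $\mathcal P$. For $\alpha\in(0,1)$, define
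$$r_\star(x)=\sum_{k\ge1}2^{-\alpha k}\cos\Big(2^k\varphi_{p_{\lfloor\sqrt k\rfloor}}(x)\Big).$$

We abbreviate $V^{r_\star}$ to $V^\star$. Let $\mu$ be the uniform probability measure on $\mathcal P$, and set
$$\sigma=\int|\omega_1\cos b|^\alpha\,d\mu,\qquad K=\frac3\sigma,\qquad A=\frac1{1-2^{\alpha-1}}+\frac2{1-2^{-\alpha}}.$$
These constants depend only on $d$ and $\alpha$. The reward is bounded. Since each $\varphi_p$ is 1-Lipschitz,
$$|r_\star(x)-r_\star(y)|\le\sum_k2^{-\alpha k}\min\{2,2^k\|x-y\|\}\le A\|x-y\|^\alpha .$$

## IV. Equivalence

**Theorem 1 (One Reward Characterizes Nominal δISS).** *Let $\alpha\in(0,1)$, and let $f,\pi$ satisfy the one-step bound (1) with any gain $\gamma$. The following are equivalent.*

- *(i) $\pi$ is $(\kappa,c\gamma)$-nominal-δISS for some $\kappa(t)\to0$ and some $c>0$.*
- *(ii) There is a $c$ such that $[V^r_w]_\alpha\le c[r]_\alpha$ for every bounded reward $r$ and every ordinary schedule $w$.*
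- *(iii) $\sup_{0<\lambda<1}[V^\star_\lambda]_\alpha<\infty$.*
- *(iv) $[V^\star_H]_\alpha<(H+1)/K$ for at least one horizon $H$.*

*Proof.* See Appendix C. ∎

Thus either $[V^\star_H]_\alpha$ is bounded in $H$, or it is at least $(H+1)/K$ for every $H$. The order of this threshold is optimal, since $F=\mathrm{id}$ gives $[V_H^\star]_\alpha\le A(H+1)$.

**Remark 1 (Comparison with [1]).** At horizon one, $V^r=r+r\circ F$ and $Q^r(x,u)=r(x)+r(f(x,u))$. For a sensitive class, condition (2) at this one schedule is therefore equivalent, up to constants, to (1) with $\gamma(s)=cs^\rho$. So, with no assumption on $f$ or $\pi$, *all the tests of [1] beyond horizon one can be replaced by the single inequality (iv)*. When $f$ and $\pi$ are Lipschitz, the horizon-one tests are unnecessary as well.

The class $\{r_\star\}$ is not itself sensitive. For $\alpha<1$ no single function is, since on a segment it would be monotone with infinite variation.

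**Remark 2 (The hypotheses).** Convexity is not assumed in [1], but some such condition is necessary once only ordinary schedules are used. The swap on $\mathcal X=\{0,1\}$ satisfies (ii) and not (i).

Nor can (1) simply be dropped. If $r(a)=r(b)$ with $a\neq b$, then any $F$ with range $\{a,b\}$ that fixes both points has $V^r_w=r+\text{const}$.

**Rates of stability.** The same reward measures how fast trajectories converge or diverge.

**Theorem 2 (Rates).** *Let $\alpha\in(0,1)$ and let $F$ be Lipschitz.*

*(a) For every finitely supported schedule $w$,*
$$K^{-1}\max_tw_t\Lambda_t^\alpha\le[V^\star_w]_\alpha\le A\sum_tw_t\Lambda_t^\alpha .$$

*(b) For $\lambda_0\in(0,1]$, the quantity $M=\sup_{0<\lambda<\lambda_0}[V^\star_\lambda]_\alpha$ is finite if and only if $\lambda_0\bar\Lambda^\alpha<1$. In that case*
$$\lambda_0^t\Lambda_t^\alpha\le KM\Big(1-\frac1{KM}\Big)^t\qquad\text{for all }t\geq 0.$$

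*Proof.* See Appendix C. ∎

Part (a) recovers the same profile $\kappa$ as [1]. Suppose that the first bound in (2) holds for $r_\star$ alone. Taking $w_k=n^k\mathbf 1\{k\le t\}$ and letting $n\to\infty$ gives $\Lambda_t^\alpha\le Kc\,\kappa(t)^\alpha$.

Part (b) shows that the trade-off between discount and expansion studied in [2]–[4] is attained by one reward on *every* Lipschitz system. For $\lambda_0=1$ it gives $1-\bar\Lambda^\alpha\ge1/(KM)$. This order is optimal: the map $F(x)=\theta x$ with $0<\theta<1$ has $1-\bar\Lambda^\alpha\le A/M$.

**Standard and stochastic δISS.** Now let $x_{t+1}=G(x_t,v_t,\xi_t)$, where the i.i.d. variables $\xi_t$ carry the randomness of both the dynamics and the policy. Assume that $G$ is jointly measurable, and locally Lipschitz in $x$ for each $(v,\xi)$. Input sequences are deterministic. Trajectories are compared under the same noise, as in geometric moment contraction [12].

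*Reference inputs* take values in a set $\mathcal W$. The choice $\mathcal W=\{0\}$ gives nominal δISS, and $\mathcal W=\mathbb R^{d_u}$ gives standard δISS. We treat two cases, and in both $q=\alpha m$.

- **(D)** There is no noise, $q=\alpha$ and $m=1$. The $L^q$ and $L^m$ norms below are then plain Euclidean norms.
- **(S)** There is noise, $q\ge\max\{1,2\alpha\}$ and $m=q/\alpha$. This includes mean-square stability, $q=2$.

Define the return $J_w(x;v)=\sum_tw_tr_\star(x_t)$, where $x_0=x$, and its Hölder constant
$$M_w=\sup_{v\in\mathcal W^{\mathbb N}}\ \sup_{x\ne x'}\frac{\|J_w(x;v)-J_w(x';v)\|_{L^m}}{\|x-x'\|^\alpha}.$$

**Theorem 3 (Standard and Stochastic δISS).** *Let $\alpha\in(0,1)$. In case (D) or (S), suppose that*
$$\|G(x',v',\xi)-G(x,v,\xi)\|_{L^q}\le L\|x'-x\|+\gamma(\|v'-v\|)\tag{3}$$
*for all $x,x',v'$ and all $v\in\mathcal W$. The following are equivalent.*

- *(i) There are $\kappa(t)\to0$ and $c>0$ such that, for all initial states, all reference inputs $(v_k)$ and all inputs $(v_k')$,*
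$$\|x'_t-x_t\|_{L^q}\le\kappa(t)\|x'_0-x_0\|+c\,\gamma\Big(\max_{k<t}\|v'_k-v_k\|\Big).$$
- *(ii) $M_w$ is bounded over all ordinary schedules.*
- *(iii) $\sup_{0<\lambda<1}M_\lambda<\infty$.*
- *(iv) $(KM_H)^m<H+1$ for at least one horizon $H$.*

*Proof.* See Appendix C. ∎

For locally Lipschitz systems, $r_\star$ also tests the one-step bound, through the action-value function.

**Corollary 1.** *Let $G$ be noise-free and locally Lipschitz in $(x,v)$. Then Theorem 3(i) holds with $\mathcal W=\mathbb R^{d_u}$ and a linear gain if and only if $(x,v_0)\mapsto J_H(x;v)$ is $\alpha$-Hölder, uniformly in $H$ and in $v_1,v_2,\dots$*

*Proof.* See Appendix C. ∎

**Remark 3.** Returns cannot be replaced by their expectations in Theorem 3. On $[0,1]$, let $x_{t+1}=\operatorname{dist}(x_t+v_t+\xi_t,2\mathbb Z)$ with $\xi_t$ uniform on $[0,2]$. The next state is uniform whatever the current state, so every expected return equals $r(x_0)+\text{const}$. However, $|\partial x_t/\partial x_0|=1$ almost surely, so (i) fails by Fatou's lemma.

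**The Lipschitz endpoint.** At $\alpha=1$, the failure in Example 1 cannot be repaired by adding finitely many rewards.

**Theorem 4 (No Finite Lipschitz Test).** *Let $\mathcal R$ be any finite set of 1-Lipschitz rewards on $\mathbb R^d$. There is a map $F$ with $\Lambda_t=1$ for all $t$ such that, for $f(x,u)=F(x)+u$ and $\pi=0$, the functions $V^r_w$ and $Q^r_w(x,\cdot)$ are 7-Lipschitz for every $r\in\mathcal R$ and every ordinary $w$.*

*Proof.* See Appendix D. ∎

The full class of rewards does succeed. It needs only one discount factor and, unlike [1, Theorem 2], neither time-varying rewards nor compactness.

**Theorem 5 (A Single Discount Factor).** *Let $\alpha\in(0,1]$ and $\lambda\in(0,1)$, and let $F$ be continuous. Put*
$$N_\lambda=\sup\{[V^r_\lambda]_\alpha: r\text{ bounded},\ [r]_\alpha\le1\}.$$
*Then $N_\lambda<\infty$ if and only if $F$ is Lipschitz and $\lambda\bar\Lambda^\alpha<1$. Under (1), Theorem 1(i) is equivalent to $\sup_\lambda N_\lambda<\infty$. For $\alpha=1$,*
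$$N_\lambda=\sup_{x\ne y}\sum_{t\ge0}\lambda^t\frac{\|F^t(x)-F^t(y)\|}{\|x-y\|}.\tag{4}$$

*Proof.* See Appendix E. ∎

The right side of (4) is the largest Lipschitz constant that time-varying rewards can produce. Time-invariant rewards are therefore exactly as powerful.

## V. Conclusion

Incremental stability can be read from one value function of one fixed Hölder reward, and no finite family of Lipschitz rewards has this property. As in [1], the stability bounds we characterize are linear in the initial separation. General $\mathcal{KL}$ bounds remain open. The results are also structural: we give no algorithm for bounding the Hölder constant of $V_H^\star$. A natural next step is to determine how many terms of $r_\star$ are needed for systems with bounded second derivatives.

## Appendix

### A. Oscillations of $r_\star$ do not cancel

**Lemma 1.** *For all $z,\tau\in\mathbb R^d$,*
$$\int|\langle\nabla\varphi_p(z),\tau\rangle|^\alpha\,d\mu(p)=\sigma\|\tau\|^\alpha.\tag{5}$$
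*If $z_1,\dots,z_n$ are distinct and $\tau_1,\dots,\tau_n$ are nonzero, then for $\mu$-almost every $p$ the numbers $\langle\nabla\varphi_p(z_k),\tau_k\rangle$ are linearly independent over $\mathbb Q$.*

*Proof.* We have $\langle\nabla\varphi_p(z),\tau\rangle=\langle\omega,\tau\rangle\cos(\langle\omega,z\rangle+b)$. Identity (5) follows from the invariance of $\mu$ under shifts of $b$ and orthogonal transformations of $\omega$.

For a nonzero $c\in\mathbb Z^n$,
$$\sum_kc_k\langle\nabla\varphi_p(z_k),\tau_k\rangle=\operatorname{Re}\big(e^{ib}E(\omega)\big),\qquad E(\omega)=\sum_kc_k\langle\omega,\tau_k\rangle e^{i\langle\omega,z_k\rangle}.$$
Choose $\omega_0$ so that the numbers $\langle\omega_0,z_k\rangle$ are distinct and every $\langle\omega_0,\tau_k\rangle$ is nonzero. Exponentials with distinct frequencies are linearly independent, so $s\mapsto E(s\omega_0)$ is not identically zero. As $E$ is real-analytic, $E(\omega)\neq0$ for almost every $\omega$. For each such $\omega$, the real part above vanishes at only two angles $b$. A countable union over $c$ finishes the proof. ∎

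The next lemma is the main estimate.

**Lemma 2.** *Let $g_0,\dots,g_N:[0,1]\to\mathbb R^d$ be Lipschitz curves. In case (S) they may be random, with random Lipschitz constants. Let $w_t\ge0$ and $S(\theta)=\sum_{t\le N}w_tr_\star(g_t(\theta))$. Suppose that, for a deterministic Lipschitz curve $h$ in some Euclidean space,*
$$\|S(\theta)-S(\theta')\|_{L^m}\le M\|h(\theta)-h(\theta')\|^\alpha\qquad\text{for all }\theta,\theta'.$$
*Then, for almost every $\theta$,*
$$\sum_{t\le N}w_t^m\,\mathbb E\|\dot g_t(\theta)\|^q\le(KM)^m\|\dot h(\theta)\|^q .$$

*Proof.* **Step 1: choice of a point and of frequencies.** A zero of $g_t-g_{t'}$ at which the derivative exists and is nonzero is isolated, so there are only countably many such zeros. Hence almost every $\theta_0\in(0,1)$ has the following two properties:

- all the curves, including $h$, are differentiable at $\theta_0$;
- with $z_t=g_t(\theta_0)$ and $\tau_t=\dot g_t(\theta_0)$, the equality $z_t=z_{t'}$ implies $\tau_t=\tau_{t'}$.

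In case (S), Fubini's theorem shows that almost every $\theta_0$ has these properties almost surely. Fix such a $\theta_0$.

For $p\in\mathcal P$, put $a_t=\langle\nabla\varphi_p(z_t),\tau_t\rangle$. Let $Z=\{z_t:\tau_t\ne0\}$. For $z\in Z$, let $W_z=\sum_{t:z_t=z}w_t$, and let $a_z$ be the common value of the corresponding $a_t$. By Lemma 1 and Fubini's theorem, for $\mu$-almost every $p$ the numbers $(a_z)_{z\in Z}$ are almost surely linearly independent over $\mathbb Q$. Fix such a $p$.

Since $\mathcal P$ has no isolated points, there are indices $n_j\to\infty$ with $p_{n_j}\to p$. They do not depend on the noise. Put $k_j=n_j^2+n_j$ and $\varepsilon_j=2^{-k_j}$, and define
$$D_j(s)=\varepsilon_j^{-\alpha}\big[S(\theta_0+\varepsilon_j(s+1))-S(\theta_0+\varepsilon_js)\big].$$
For every $T>0$, the hypothesis gives
$$\limsup_j\sup_{0\le s\le T}\|D_j(s)\|_{L^m}\le M\|\dot h(\theta_0)\|^\alpha.\tag{6}$$

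**Step 2: the shape of $D_j$.** In Steps 2 and 3 we fix a realization of the curves. Index the terms of $r_\star$ by $k=k_j+l$. The contribution of the pair $(t,l)$ to $D_j(s)$ has absolute value at most
$$w_t2^{-\alpha l}\min\{2,2^l\operatorname{Lip}(g_t)\}.$$
This bound does not depend on $j$, and it is summable over $l\in\mathbb Z$ because $0<\alpha<1$.

For fixed $l$ and large $j$ we have $|l|\le n_j$, so $\lfloor\sqrt k\rfloor=n_j$. The Hessians of the functions $\varphi_p$ are uniformly bounded, and $\nabla\varphi_{p_{n_j}}(z_t)\to\nabla\varphi_p(z_t)$. Therefore
$$2^k\varphi_{p_{n_j}}\big(g_t(\theta_0+\varepsilon_js)\big)=2^k\varphi_{p_{n_j}}(z_t)+2^la_ts+o(1),$$
uniformly for bounded $s$.

Now apply the identity $\cos(y+\nu)-\cos y=-2\sin(\nu/2)\sin(y+\nu/2)$, and dominated convergence in $l$. We find that $D_j-Y_j\to0$ uniformly on bounded intervals, where
$$Y_j(s)=\sum_{z\in Z}\sum_{l\in\mathbb Z}W_z\beta_{z,l}\cos(2^la_zs+\psi_{z,l,j}),\qquad\beta_{z,l}=2^{1-\alpha l}|\sin(2^{l-1}a_z)|,$$
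for some phases $\psi_{z,l,j}$. The amplitudes are summable, and only the phases depend on $j$.

For each $z\in Z$, choose $l_z$ so that $u=2^{l_z}|a_z|$ lies in $[1,2)$. Then
$$\beta_{z,l_z}=|a_z|^\alpha\,\frac{2\sin(u/2)}{u^\alpha}\ge|a_z|^\alpha\sin1\ge\tfrac45|a_z|^\alpha.\tag{7}$$

**Step 3: averages.** Write $\langle Y\rangle_T=\frac1T\int_0^TY(s)\,ds$, and form the Riesz product
$$\Pi_j(s)=\prod_{z\in Z}\Big(1+\cos(2^{l_z}a_zs+\psi_{z,l_z,j})\Big)\ge0 .$$
Its frequencies are the sums $\sum_zc_z2^{l_z}a_z$ with $c_z\in\{0,\pm1\}$. By rational independence, such a sum vanishes only when $c=0$. It equals $\pm2^la_z$ only when $c$ is supported on $\{z\}$ and $l=l_z$. Likewise, the numbers $2^l|a_z|$ are nonzero and pairwise distinct.

It follows that, as $T\to\infty$, we have $\langle\Pi_j\rangle_T\to1$ and, by (7),
$$\langle Y_j\Pi_j\rangle_T\to\frac12\sum_zW_z\beta_{z,l_z}\ge\frac25\sum_tw_t|a_t|^\alpha,\tag{8}$$
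$$\langle Y_j^2\rangle_T\to\frac12\sum_{z,l}W_z^2\beta_{z,l}^2\ge\frac8{25}\sum_tw_t^2|a_t|^{2\alpha}.\tag{9}$$
All three limits are uniform in $j$. Indeed, the amplitudes are summable, and a cosine of frequency $\nu\ne0$ has average at most $\min\{1,2/(T|\nu|)\}$ in absolute value, whatever its phase.

**Step 4: case (D).** Since $\Pi_j\ge0$,
$$\langle D_j\Pi_j\rangle_T\le\langle\Pi_j\rangle_T\sup_{[0,T]}|D_j|.$$
Let $j\to\infty$ and then $T\to\infty$. By (6) and (8),
$$\tfrac25\sum_tw_t|a_t|^\alpha\le M\|\dot h(\theta_0)\|^\alpha .$$
This holds for almost every $p$. Integrating in $p$ and using (5) proves the claim.

**Step 5: case (S).** Here $m\ge2$. Let $T$ run through the integers. Jensen's inequality and (9) give, almost surely,
$$\liminf_T\liminf_j\langle|D_j|^m\rangle_T\ge\Big(\frac8{25}\sum_tw_t^2|a_t|^{2\alpha}\Big)^{m/2}\ge3^{-m}\sum_tw_t^m|a_t|^q .$$
Take expectations, and apply Fatou's lemma twice together with (6). This yields
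$$\sum_tw_t^m\,\mathbb E|a_t|^q\le(3M)^m\|\dot h(\theta_0)\|^q$$
for almost every $p$. By (5) and Jensen's inequality, $\int|a_t|^q\,d\mu\ge\sigma^m\|\tau_t\|^q$. Integrating in $p$ proves the claim. ∎

### B. From sums to exponential decay

We work in the setting of Theorem 3. Let $\Lambda_t$ now denote the supremum of $\|x_t-x_t'\|_{L^q}/\|x_0-x_0'\|$ over pairs of trajectories with the same reference inputs. In case (D) with $\mathcal W=\{0\}$, this agrees with Section II. Conditioning on the past shows that $\Lambda_t$ is submultiplicative, and (3) gives $\bar\Lambda\le\Lambda_1\le L$.

Given a deterministic Lipschitz curve $g_0$ in $\mathcal X$ and reference inputs $(v_t)$, put
$$g_{t+1}(\theta)=G(g_t(\theta),v_t,\xi_t),\qquad u_t(\theta)=\mathbb E\|\dot g_t(\theta)\|^q .$$
Every realization of $g_t$ is a Lipschitz curve in $\mathcal X$.

**Lemma 3.** *Let $\eta>0$, $B<\infty$ and $H\in\mathbb N\cup\{\infty\}$. Suppose that $\sum_{t=0}^H\eta^tu_t\le Bu_0$ almost everywhere, for every such curve and all reference inputs.*

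*(a) If $H=\infty$, then $\eta^t\Lambda_t^q\le B(1-1/B)^t$.*

*(b) If $\eta=1$ and $B<H+1<\infty$, then $\Lambda_t^q\le B\big((B-1)/H\big)^{\lfloor t/H\rfloor}$.*

*Proof.* The term $t=0$ shows that $B\ge1$, so $H\ge1$ in (b). Conditionally on $\xi_0,\dots,\xi_{n-1}$, the curve $g_n$ is fixed and the remaining noise has its original law. Apply the hypothesis to $g_n$ with the shifted inputs, and take expectations. By Fubini's theorem, almost every $\theta$ satisfies
$$\sum_{t=0}^H\eta^tu_{n+t}\le Bu_n\qquad\text{for all }n.\tag{10}$$

For (a), let $U_n=\sum_{t\ge n}\eta^tu_t$. By (10), $U_n\le B(U_n-U_{n+1})$. Hence $\eta^nu_n\le U_n\le B(1-1/B)^nu_0$.

For (b), let $\chi=(B-1)/H<1$. By (10), for each $n$ there is an $n'\in(n,n+H]$ with $u_{n'}\le\chi u_n$. Starting from $n_0=0$, we obtain increasing times $n_i$, with gaps at most $H$, such that $u_{n_i}\le\chi^iu_0$. If $n_i\le t<n_{i+1}$, then $i\ge\lfloor t/H\rfloor$, and (10) gives $u_t\le Bu_{n_i}\le B\chi^{\lfloor t/H\rfloor}u_0$.

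Finally, let $g_0$ be the segment from $x$ to $x'$, so that $u_0=\|x-x'\|^q$. In case (D), we have bounded $\|\dot g_t\|$ almost everywhere, and we integrate this bound. In case (S), $q\ge1$ gives $\mathbb E\|g_t(1)-g_t(0)\|^q\le\int_0^1u_t\,d\theta$. ∎

### C. Proofs of Theorems 1–3 and Corollary 1

**Proof of Theorem 3.** We show that each condition is equivalent to $\bar\Lambda<1$.

*(i) ⇔ $\bar\Lambda<1$.* Condition (i) gives $\Lambda_t\le\kappa(t)\to0$, and so $\bar\Lambda<1$.

Conversely, consider the trajectory from $x_0'$ that uses the inputs $v'$ before time $k$ and the reference inputs from time $k$ onward. The trajectories for $k$ and $k+1$ agree up to time $k$. By (3), they are within $\gamma(\|v_k'-v_k\|)$ in $L^q$ at time $k+1$. Afterwards they use the same reference inputs. Conditioning at time $k+1$ and summing over $k$ gives
$$\|x'_t-x_t\|_{L^q}\le\Lambda_t\|x_0'-x_0\|+\sum_{k<t}\Lambda_{t-1-k}\,\gamma(\|v_k'-v_k\|).\tag{11}$$
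If $\bar\Lambda<1$, this is (i) with $\kappa(t)=\Lambda_t$ and $c=\sum_t\Lambda_t$.

*$\bar\Lambda<1$ ⇒ (ii).* For any reward $r$,
$$\|r(x_t)-r(x_t')\|_{L^m}\le[r]_\alpha\|x_t-x'_t\|_{L^q}^\alpha.$$
Minkowski's inequality then gives, for any summable nonnegative weights,
$$M_w\le A\sum_tw_t\Lambda_t^\alpha.\tag{12}$$
For ordinary $w$, the right side is at most $A\sum_t\Lambda_t^\alpha<\infty$.

*(ii) ⇒ (iii) and (iv).* Both implications are immediate, taking $H$ large for (iv).

*(iv) ⇒ $\bar\Lambda<1$.* Lemma 2 with $h=g_0$ gives $\sum_{t\le H}u_t\le(KM_H)^mu_0$ almost everywhere. Apply Lemma 3(b).

*(iii) ⇒ $\bar\Lambda<1$.* We prove a more general statement. Let $\lambda_0\in(0,1]$, and suppose that $M=\sup_{\lambda<\lambda_0}M_\lambda$ is finite. Put $B=(KM)^m$ and $\lambda_1=\min\{\lambda_0,\bar\Lambda^{-\alpha}\}>0$, with the convention $0^{-\alpha}=\infty$.

Fix $\lambda<\lambda_1$. By (12) applied to the tail, the discounted return truncated at time $N$ has Hölder constant at most
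$$M+A\sum_{t>N}\lambda^t\Lambda_t^\alpha .$$
This tends to $M$ as $N\to\infty$, because $\lambda\bar\Lambda^\alpha<1$. Applying Lemma 2 and letting $N\to\infty$, we get $\sum_t\lambda^{mt}u_t\le Bu_0$ almost everywhere. Lemma 3(a) then gives
$$(\lambda^t\Lambda_t^\alpha)^m\le B(1-1/B)^t.\tag{13}$$

The constant $B$ does not depend on $\lambda$, so (13) also holds at $\lambda=\lambda_1$. Taking $t$-th roots gives $\lambda_1\bar\Lambda^\alpha<1$. This rules out $\lambda_1=\bar\Lambda^{-\alpha}$. Hence $\lambda_1=\lambda_0$, inequality (13) holds at $\lambda_0$, and $\lambda_0\bar\Lambda^\alpha<1$. The choice $\lambda_0=1$ completes the proof. ∎

**Proof of Theorem 1.** Apply Theorem 3 in case (D) with $\mathcal W=\{0\}$, where $M_w=[V_w^\star]_\alpha$. For condition (ii), note that the proof of (12) applies to any bounded reward, with $[r]_\alpha$ in place of $A$. ∎

**Proof of Theorem 2.** Inputs play no role here, so we may take $G(x,v)=F(x)$ in case (D).

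The upper bound in (a) is (12). For the lower bound, apply Lemma 2 to the segment $h=g_0$ from $x$ to $x'$. It gives $w_t\|\dot g_t\|^\alpha\le K[V_w^\star]_\alpha\|x-x'\|^\alpha$ almost everywhere. Integrating the resulting bound on $\|\dot g_t\|$ yields $w_t\Lambda_t^\alpha\le K[V_w^\star]_\alpha$.

In (b), the condition $\lambda_0\bar\Lambda^\alpha<1$ implies $M<\infty$ by (12). The converse and the estimate are (13) at $\lambda_0$, with $m=1$. ∎

**Proof of Corollary 1.** Suppose that the Hölder bound holds. Apply Lemma 2 to $J_H$ with $H=1$. Take $h$ to be a segment in $\mathcal X\times\mathbb R^{d_u}$, $g_0$ its state component, and $g_1=G\circ h$. Then $\|\dot g_1\|\le(KM)^{1/\alpha}\|\dot h\|$ almost everywhere, where $M$ is the uniform Hölder constant. Thus $G$ is globally Lipschitz, and (3) holds with a linear gain. Condition (iv) of Theorem 3 holds for large $H$, and (i) follows.

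Conversely, condition (i) at $t=1$ gives (3) with a linear gain, and (i) also gives $\bar\Lambda<1$. If two input sequences differ only at time 0, then (11) gives, for $t\ge1$,
$$\|x_t'-x_t\|\le\Lambda_t\|x_0'-x_0\|+c\Lambda_{t-1}\|v_0'-v_0\|.$$
Raise this to the power $\alpha$, multiply by $A$, and sum over $t$, including the term $A\|x_0'-x_0\|^\alpha$ for $t=0$. ∎

### D. Proof of Theorem 4

We modify the reflection of Example 1 so that it contracts just enough to pay for the nonlinearity of the rewards.

Let $h(s)=(r(se_1))_{r\in\mathcal R}$, so that $\|h'\|_\infty\le1$ almost everywhere. After translating along $e_1$, we may assume that $0$ is a Lebesgue point of $h'$, with value $a$. Define
$$\zeta(s)=\tfrac14\|h'(s)-a\|_\infty\in[0,\tfrac12],\qquad g(s)=-\int_0^s(1-\zeta),\qquad F(x)=g(\langle e_1,x\rangle)\,e_1 .$$
The map $g$ is 1-Lipschitz and has a Lipschitz inverse. It fixes $0$, and $g'(0)=-1$ by the Lebesgue point property. Hence $(g^t)'(0)=(-1)^t$, and $\Lambda_t=1$ for all $t$.

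Since $g^{-1}$ preserves null sets, the chain rule applies along the whole orbit $s_t=g^t(s)$ for almost every $s$. Put $P_t=\prod_{k<t}(1-\zeta(s_k))$. Then
$$\frac d{ds}\sum_{t\le N}w_th(s_t)=a\sum_{t\le N}(-1)^tw_tP_t+\sum_{t\le N}(-1)^tw_tP_t\,\big(h'(s_t)-a\big).$$
The first term has sup-norm at most 1, because $w_tP_t$ is nonincreasing and starts at 1. The second has sup-norm at most
$$4\sum_tP_t\zeta(s_t)=4\sum_t(P_t-P_{t+1})\le4 .$$

Orbits are bounded, so the partial sums converge as $N\to\infty$. Thus $s\mapsto V_w^r(se_1)$ is 5-Lipschitz. With $\hat x=\langle e_1,x\rangle e_1$, we have
$$V_w^r(x)=r(x)-r(\hat x)+V_w^r(\hat x),$$
which is 7-Lipschitz.

Finally, if $w_1>0$ then $Q^r_w(x,u)=r(x)+w_1V^r_{w'}(F(x)+u)$, where $w'_t=w_{t+1}/w_1$ is ordinary. If $w_1=0$, then $Q_w^r$ does not depend on $u$. ∎

### E. Proof of Theorem 5

The triangle inequality gives $N_\lambda\le\sum_t\lambda^t\Lambda_t^\alpha$, as well as the inequality "$\le$" in (4). Hence $N_\lambda<\infty$ when $F$ is Lipschitz and $\lambda\bar\Lambda^\alpha<1$, and $\sup_\lambda N_\lambda<\infty$ when $\bar\Lambda<1$.

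For the converse we test with truncated distance functions, a standard device in Lipschitz spaces [13]. Suppose that $N_\lambda\le B<\infty$. Fix $x\in\mathcal X$, $n\ge1$ and $\epsilon\in(0,1)$. Choose $T\ge n$ with $\sum_{t>T}\lambda^t\le\epsilon\lambda^n$. Write $x_t=F^t(x)$ and $y_t=F^t(y)$, and let $Z=\{x_0,\dots,x_T\}$.

The set $Z$ is finite and $F$ is continuous. So for $y\neq x$ close enough to $x$, we have $\operatorname{dist}(y_t,Z)=\|y_t-x_t\|$ for all $t\le n$. Put
$$\delta=\max_{t\le n}\|y_t-x_t\|,\qquad r=\min\{\operatorname{dist}(\cdot,Z),\delta\}^\alpha .$$
Then $[r]_\alpha\le1$, $0\le r\le\delta^\alpha$, and $r$ vanishes on $Z$. Therefore
$$B\|y-x\|^\alpha\ge V_\lambda^r(y)-V_\lambda^r(x)\ge\sum_{t\le n}\lambda^t\|y_t-x_t\|^\alpha-\epsilon\lambda^n\delta^\alpha\ge(1-\epsilon)\sum_{t\le n}\lambda^t\|y_t-x_t\|^\alpha .$$
Since $\epsilon$ was arbitrary, every $x$ and $n$ satisfy
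$$\limsup_{y\to x}\sum_{t\le n}\lambda^t\frac{\|y_t-x_t\|^\alpha}{\|y-x\|^\alpha}\le B.\tag{14}$$

A map from a convex set to a normed space is $c$-Lipschitz if its pointwise Lipschitz constant is at most $c$ at every point. The term $t=1$ of (14) therefore shows that $F$ is Lipschitz. Along any Lipschitz curve $g_0$, with $g_t=F^t\circ g_0$, (14) gives $\sum_t\lambda^t\|\dot g_t\|^\alpha\le B\|\dot g_0\|^\alpha$ almost everywhere. The proof of Lemma 3(a) in case (D) does not use $\alpha<1$, so
$$\lambda^t\Lambda_t^\alpha\le B(1-1/B)^t .$$
In particular, $\lambda\bar\Lambda^\alpha<1$. If one constant $B$ serves for all $\lambda$, then letting $\lambda\uparrow1$ gives $\bar\Lambda<1$, and Theorem 1(i) follows from (11).

Finally, let $\alpha=1$ and $B=N_\lambda$. By (14), the map $x\mapsto(\lambda^tF^t(x))_{t\le n}$ has pointwise Lipschitz constant at most $N_\lambda$, when its target carries the sum of the Euclidean norms. It is therefore $N_\lambda$-Lipschitz. Letting $n\to\infty$ gives the inequality "$\ge$" in (4). ∎
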